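\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Generalized Half-Singleton Bound for List Decoding of Insertion/Deletion Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verma, Hollanti and Tajeddine proved that an $[n,k]$ linear code with $k<n$ over a field of size $q\geq 3$ has rate at most $\frac{L}{L+1}$ if it is list decodable from one insertion or deletion with list size $L$. We give a short proof of this theorem. One greedy pass over the coordinates selects some vectors, their sum gives an explicit list of distinct codewords with a common subsequence of length $n-1$, and a single dimension count shows that the list is long. The same count makes the inequality strict for codes without the all-ones vector, and gives rate at most $\frac{L}{L+1}+\frac{L-1}{(L+1)n}$ when $q=2$. For $q\geq 3$ and $1\leq t\leq n-k$ errors, the bound $t\leq n-\frac{L+1}{L}k+1$ follows by puncturing.
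\end{abstract}

\section{Introduction}

Insertions and deletions (\emph{insdels}) shift the symbols of a word, so the receiver no longer knows which coordinate each symbol came from. Codes for such errors go back to Levenshtein \cite{levenshtein}, and much of the present interest in them comes from DNA-based storage; see \cite{haeupler-survey,sabary} for surveys.

In the Hamming metric, the basic limit on unique decoding is the \emph{Singleton bound}. Its counterpart for a decoder that may return $L$ candidates is the \emph{generalized Singleton bound} of Shangguan and Tamo \cite{shangguan}. This note concerns the corresponding pair of bounds for linear codes under insdel errors.

\subsection{Unique decoding of insdel errors}

Over large alphabets, non-linear insdel codes can approach the Singleton bound \cite{haeupler-sync}, but linear codes cannot. Abdel-Ghaffar, Ferreira and Cheng \cite{abdel} showed that correcting even one deletion limits a linear code to rate $1/2$. Cheng, Guruswami, Haeupler and Li \cite{cheng} extended this to the \emph{half-Singleton bound}, which limits the rate to $\frac{1-\delta}{2}+o(1)$ for a fraction $\delta>0$ of errors. Ji, Zheng, Chen and Wang \cite{ji} sharpened its finite-length form for codes that avoid the all-ones vector. Suitable Reed--Solomon codes over large fields meet the half-Singleton bound \cite{con}.

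\subsection{List decoding of insdel errors}

Johnson-type bounds for general insdel codes were developed in \cite{wachterzeh,hayashi}. For linear codes, Li, Gabrys and Farnoud \cite{lgf} obtained rates close to one from a small fraction of errors, with lists that may grow with the length. Verma, Hollanti and Tajeddine \cite{vht} then found the limit for a fixed list size $L$. Their main result \cite[Theorem 7]{vht} is that, for $q\geq 3$ and $k<n$, list decoding one insdel forces $\frac kn\leq\frac{L}{L+1}$. From it they deduce the \emph{generalized half-Singleton bound} $t\leq n-\frac{L+1}{L}k+1$ for $1\leq t\leq n-k$ errors.\footnote{This is the form in \cite[Corollary 8]{vht}. The abstract of \cite{vht} prints the coefficient of $k$ as $\frac{L}{L+1}$, which is a weaker statement.} They also construct codes of rate $\frac{L}{L+1}$ for a single error. In the low-rate regime, Li \cite{li-rs} has since shown that suitable Reed--Solomon codes of fixed dimension $k$ over large fields have bounded lists when only $k+1$ symbols survive.

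The proof in \cite{vht} is the only earlier proof of their theorem that we know. It works in a space of tuples of messages, one message for each deletion position. The received word is confined to an auxiliary subspace determined by the codewords of weight one. An induction builds a chain of subspaces with prescribed drops in dimension, and a separate argument by contradiction extracts a tuple whose entries are pairwise distinct.

\textbf{Our contributions.} We reprove the main theorem of \cite{vht}, under the same hypotheses, from one short lemma (Lemma~\ref{lem:greedy} and Theorem~\ref{thm:main}). The whole list is written down by a formula from a single vector of length $n+1$. Its members are visibly distinct, so no chain of subspaces or extraction argument is needed. Dimensions are counted only once, and the coordinates that support a codeword of weight one need not be set aside in advance. The same lemma gives the strict bounds of \cite{vht}, as well as a slightly weaker rate bound for binary codes (Remark~\ref{rem:binary}). No outside result is used in the proofs.

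Several ingredients are inherited. Comparing a codeword with its shift goes back to \cite{abdel}, and the role of constant solutions in the strict bound appears in \cite{ji}. From \cite{vht} we take the idea of choosing deletion positions one at a time at a cost of about $n-k$ linear conditions each, and the use of multiples of unit vectors when $q\geq 3$. The reduction from $t$ errors to one follows \cite{cheng,vht}. What we add is the single-vector description of the list, the selection rule in Lemma~\ref{lem:greedy}, and the observation that the selected vectors can simply be summed.

\section{Notation and preliminaries}

An $[n,k]$ linear code $\cC$ is a $k$-dimensional subspace of $\F_q^n$, so membership in $\cC$ amounts to $n-k$ homogeneous linear equations. We put $[n]=\{1,\dots,n\}$, and write $e_1,\dots,e_n$ for the unit vectors and $\bm 1$ for the all-ones vector of $\F_q^n$. An \emph{information set} is a set of $k$ coordinates on which $\cC$ projects bijectively onto $\F_q^k$; every linear code has one. Throughout, $L$ and $t$ are positive integers.

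\begin{definition}[List decodability]
A code $\cC\subseteq\F_q^n$ is $(\delta,L)$-list decodable if no word over $\F_q$, of any length, can be reached from more than $L$ codewords using at most $\delta n$ insertions and deletions.
\end{definition}

All the lists that we exhibit arise from deletions alone. The bounds below therefore also hold for codes that are only required to handle deletions.

\section{Generalized half-Singleton bound}

We look for many codewords that arise from one word $y=(x_1,\dots,x_{n-1})$ by inserting a symbol. Inserting a symbol just before $x_i$ is the same as repeating $x_i$ and then adding a multiple of $e_i$. Repetition is a linear map, and two extra symbols $x_0$ and $x_n$ take care of insertions at the ends.

\begin{definition}
For $x=(x_0,x_1,\dots,x_n)\in\F_q^{n+1}$ we define the following words of length $n$:
\begin{align*}
T_0x&=(x_0,x_1,\dots,x_{n-1}),\\
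T_ix&=(x_1,\dots,x_i,x_i,\dots,x_{n-1})\qquad(0<i<n),\\
T_nx&=(x_1,\dots,x_{n-1},x_n).
\end{align*}
If $x$ is not constant, its \emph{pivot} is the least $i\in[n]$ with $x_i\neq x_0$.
\end{definition}

For every $0\leq i\leq n$, the entry of $T_ix$ in position $p\in[n]$ is $x_p$ if $p\leq i$ and $x_{p-1}$ if $p>i$. Consequently, if $x$ has pivot $i$, then
\begin{equation}\label{eq:pivot}
T_jx=T_0x\quad\text{for all } j<i,\qquad\text{and}\qquad T_ix=T_0x+(x_i-x_0)e_i.
\end{equation}

\begin{lemma}\label{lem:greedy}
For every $[n,k]$ linear code $\cC$ over $\F_q$ there is a set $I\subseteq[n]$ such that, with $J=\{i\in I\mid e_i\in\cC\}$, the following hold.
\begin{enumerate}
\item[(a)] Some word of length $n-1$ is a subsequence of at least $1+|I|+(q-2)|J|$ codewords.
\item[(b)] We have $n\leq(|I|+2)(n-k)+|J|$, and the inequality is strict if $\bm 1\notin\cC$.
\end{enumerate}
\end{lemma}

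\begin{proof}
Start with $I=\emptyset$ and visit $i=n,n-1,\dots,1$ in turn. If some $z\in\F_q^{n+1}$ with pivot $i$ satisfies
\begin{equation}\label{eq:system}
T_jz\in\cC\quad\text{for all } j\in I\cup\{0,n\}
\end{equation}
for the current set $I$, then scale one such $z$ so that $z_i-z_0=1$, call it $z^{(i)}$, and add $i$ to $I$. From now on $I$ denotes the final set.

(a) Let $i\in I$. For $j\in I$ with $j>i$ we have $T_jz^{(i)}\in\cC$ by \eqref{eq:system}. By \eqref{eq:pivot}, the words $T_jz^{(i)}$ with $j<i$ and the word $T_iz^{(i)}-e_i$ all equal the codeword $T_0z^{(i)}$. Thus
\[
T_nz^{(i)}\in\cC,\qquad T_iz^{(i)}-e_i\in\cC,\qquad T_jz^{(i)}\in\cC\quad\text{for all } j\in I\setminus\{i\}.
\]
By linearity, the sum $x=\sum_{i\in I}z^{(i)}$ gives the codewords
\[
T_nx\qquad\text{and}\qquad T_ix-\lambda e_i\quad(i\in I),
\]
where $\lambda=1$ if $i\notin J$, and $\lambda$ ranges over $\F_q\setminus\{0\}$ if $i\in J$. Each contains $(x_1,\dots,x_{n-1})$ as a subsequence. They are distinct, because the first nonzero entry of $T_nx-(T_ix-\lambda e_i)$ lies in position $i$ and equals $\lambda$. There are $1+|I|+(q-2)|J|$ of them.

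(b) Consider the conditions \eqref{eq:system} together with $z_i=z_0$ for all $i\in J$. These are at most $(|I|+2)(n-k)+|J|$ homogeneous linear equations in $n+1$ unknowns. Suppose that a solution $z$ is not constant, and let $i$ be its pivot. Then $z$ was eligible when $i$ was visited, so $i\in I$. By \eqref{eq:pivot} and \eqref{eq:system}, $(z_i-z_0)e_i=T_iz-T_0z\in\cC$, so $i\in J$. But then $z_i=z_0$, a contradiction.

Hence every solution is constant, and the solution space has dimension at most $1$. If $\bm 1\notin\cC$ it has dimension $0$, since $T_0z\in\cC$. As its dimension is at least $n+1-(|I|+2)(n-k)-|J|$, the claim follows.
\end{proof}

The main theorem is now immediate.

\begin{theorem}[{\cite[Theorem 7]{vht}}]\label{thm:main}
Suppose that $q\geq 3$ and $\frac{L}{L+1}<\frac kn<1$. Then every $[n,k]$ linear code over $\F_q$ has $L+1$ distinct codewords with a common subsequence of length $n-1$. In particular, no such code is $(1/n,L)$-list decodable.
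\end{theorem}

\begin{proof}
The rate assumption says that $n-k\geq 1$ and $(L+1)(n-k)<n$. By Lemma~\ref{lem:greedy}(b),
\begin{equation}\label{eq:compare}
(L+1)(n-k)<n\leq(|I|+|J|+2)(n-k),
\end{equation}
so $|I|+|J|\geq L$. Since $q\geq 3$, Lemma~\ref{lem:greedy}(a) supplies at least $1+|I|+|J|\geq L+1$ codewords.
\end{proof}

For completeness, we also derive the other bounds of \cite{vht}.

\begin{corollary}[Non-asymptotic bound, {\cite[Corollary 8]{vht}}]\label{cor:t}
Suppose that $q\geq 3$ and $1\leq t\leq n-k$. Every $(t/n,L)$-list decodable $[n,k]$ linear code over $\F_q$ satisfies
\[
t\leq n-\frac{L+1}{L}k+1.
\]
\end{corollary}

\begin{proof}
Fix an information set and remove $t-1$ of the other coordinates. The result is an $[n-t+1,k]$ code of rate less than one. No $L+1$ of its codewords share a subsequence of length $n-t$, since that word would be reached from $L+1$ codewords of the original code by $t$ deletions. Theorem~\ref{thm:main} gives $\frac{k}{n-t+1}\leq\frac{L}{L+1}$, which rearranges to the claim.
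\end{proof}

\begin{remark}\label{rem:binary}
Theorem~\ref{thm:main} can fail for $q=2$ \cite[Remark 9]{vht}, and Lemma~\ref{lem:greedy} limits by how much. Let $\cC$ be a binary $[n,k]$ linear code in which no $L+1$ codewords share a subsequence of length $n-1$. Part (a) gives $|J|\leq|I|\leq L-1$, and part (b) then gives
\begin{equation}\label{eq:binary}
(L+1)k\leq Ln+|J|\leq Ln+L-1.
\end{equation}
So the rate is at most $\frac{L}{L+1}+\frac{L-1}{(L+1)n}$. If $\cC$ has no word of weight one, then $J=\emptyset$ and the rate is at most $\frac{L}{L+1}$, as noted in \cite{vht}.
\end{remark}

\begin{corollary}[Asymptotic bound, {\cite[Remark 10 and Corollary 11]{vht}}]\label{cor:asymptotic}
For any field size $q$ and any $1\leq t\leq n$, every $(t/n,L)$-list decodable $[n,k]$ linear code over $\F_q$ satisfies
\[
k\leq\frac{L}{L+1}(n-t+1)+\lfloor\log_qL\rfloor.
\]
Hence, for fixed $L$ and $\delta\in(0,1]$, the rate of a $(\delta,L)$-list decodable linear code is at most $\frac{L}{L+1}(1-\delta)+o(1)$ as $n\to\infty$.
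\end{corollary}

\begin{proof}
Put $N=n-t+1$ and suppose first that $N>k$. For $q\geq 3$ use Corollary~\ref{cor:t}. For $q=2$, apply \eqref{eq:binary} to the punctured $[N,k]$ code from the proof of that corollary, and note that $\frac{L-1}{L+1}\leq\lfloor\log_2L\rfloor$.

For $N\leq k$ we repeat the count in \cite[Remark 10]{vht}. Choose $N$ coordinates of an information set. Exactly $q^{k-N}(1+N(q-1))$ codewords have at most one nonzero entry on them, and each of these contains $n-t$ zeros. This number is therefore at most $L$. It follows that $k-N+1\leq\lfloor\log_qL\rfloor$ and $N\leq L$, and so $k-\lfloor\log_qL\rfloor\leq N-1\leq\frac{L}{L+1}N$.

For the last assertion take $t=\lfloor\delta n\rfloor$.
\end{proof}

We finish with the strict bounds.

\begin{theorem}[{\cite[Theorem 12]{vht}}]\label{thm:strict}
Suppose that $q\geq 3$ and $\frac{L}{L+1}\leq\frac kn<1$. Then the conclusions of Theorem~\ref{thm:main} hold for every $[n,k]$ linear code $\cC$ over $\F_q$ with $\bm 1\notin\cC$.
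\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:compare} may now be an equality, but the second is strict by Lemma~\ref{lem:greedy}(b). So again $|I|+|J|\geq L$, and Lemma~\ref{lem:greedy}(a) applies.
\end{proof}

\begin{corollary}[Non-asymptotic strict bound, {\cite[Corollary 13]{vht}}]
Suppose that $q\geq 3$ and $1\leq t\leq n-k$. Every $(t/n,L)$-list decodable $[n,k]$ linear code $\cC$ over $\F_q$ with $\bm 1\notin\cC$ satisfies
\[
t<n-\frac{L+1}{L}k+1.
\]
\end{corollary}

\begin{proof}
Puncturing can create an all-ones codeword, so the removed coordinates must be chosen with some care. Let $A$ be an information set, and let $c$ be the unique codeword equal to $1$ throughout $A$. Since $c\neq\bm 1$, there is $p\notin A$ with $c_p\neq 1$. As $t-1\leq n-k-1$, we can remove $t-1$ coordinates outside $A\cup\{p\}$. Only $c$ could then become the all-ones word, and its entry $c_p$ prevents this. We conclude as in Corollary~\ref{cor:t}, with Theorem~\ref{thm:strict} giving $\frac{k}{n-t+1}<\frac{L}{L+1}$.
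\end{proof}

\section{Conclusion}

The rate bound $\frac{L}{L+1}$ of \cite{vht}, for linear codes with $k<n$ and $q\geq 3$, follows from the identity \eqref{eq:pivot}, one greedy pass and one count of equations. The argument is constructive, since each step of the pass only requires solving a linear system. It does not address whether Corollary~\ref{cor:t} is tight for $t>1$, or for which parameters a binary code can attain \eqref{eq:binary}.

\section*{AI usage}
This note, including its proofs, was written by an AI system (Claude). The proofs have not been refereed or checked by a proof assistant.

\end{document}
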